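# The Price of Tuning in Scale-Free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a scale-free algorithm for online linear optimization can approach Follow the Regularized Leader (FTRL) tuned in hindsight. Let $R$ be a non-negative $\lambda$-strongly convex regularizer on a bounded or unbounded decision set, and let $Q_T$ be the sum of the squared norms of the loss vectors. If FTRL is tuned for $Q_T$ and a competitor $u$, its regret is at most $a\sqrt{Q_T}$, where $a=\sqrt{2R(u)/\lambda}$. We give a scale-free algorithm whose regret, for all $u$ and $T$ simultaneously, is at most
$$\Big(a+r\sqrt{\ln(1+ar/\epsilon^2)}+O(r)\Big)\sqrt{Q_T},$$
plus the customary additive terms when the set is unbounded. Here $\epsilon>0$ is a parameter, and $r$ is the larger of $\epsilon$ and the distance from $u$ to the minimizer of $R$. Thus the linear dependence on $R(u)$ in the bound of Orabona and Pál becomes a square root, with the constant of tuned FTRL. A matching lower bound shows that the first two terms are optimal, including both of their constants.

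## 1. Introduction

In Online Linear Optimization (OLO), a learner picks points $w_1,w_2,\dots$ from a convex set $K$. After picking $w_t$, it is shown a loss vector $\ell_t$ and pays $\langle \ell_t,w_t\rangle$. Its regret against $u\in K$ is the amount by which its total payment exceeds that of always picking $u$. The learner is *scale-free* if rescaling all loss vectors by a common positive factor leaves its decisions unchanged.

Write $Q_T=\sum_{t\le T}\|\ell_t\|_*^2$ and $G_T=\max_{t\le T}\|\ell_t\|_*$. Orabona and Pál [1] introduced the scale-free algorithm SOLO FTRL. For any closed convex set of diameter $D\le\infty$ and any non-negative $\lambda$-strongly convex regularizer $R$, they proved that
$$\operatorname{Regret}_T(u)\le\Big(R(u)+\frac{2.75}{\lambda}\Big)\sqrt{Q_T}+3.5\min\Big\{\frac{\sqrt{T-1}}{\lambda},D\Big\}G_T. \tag{1}$$

A learner that knows $R(u)$ and $Q_T$ beforehand can do much better. FTRL with the right constant learning rate has regret at most $\sqrt{2R(u)Q_T/\lambda}$ [2]. We ask how much must be added to this bound when neither quantity is known, for arbitrary $K$ and $R$.

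| Algorithm | Regularizer | Coefficient of $\sqrt{Q_T}$ | Scale-free |
|---|---|---|---|
| SOLO FTRL [1], $\epsilon=1/\lambda$ | Any | $O(a^2/\epsilon+\epsilon)$ | Yes |
| Multi-scale aggregation [3] | Any | $O\big((a+1)\sqrt{\ln((a+1)T)}\big)$ | No |
| Reduction to one dimension [4] | Squared norm | $O\big(a+r\sqrt{\ln(rT/\epsilon)}\big)$ | No |
| FreeGrad [5] | Euclidean | $O\big(r\sqrt{\ln(rT/\epsilon)}\big)$ | Yes |
| Refined discretization [6], $\delta>0$ | Euclidean | $(\sqrt2+\delta)\,r\sqrt{\ln(r/\epsilon)}+O_\delta(r)$ | Yes |
| **Mix FTRL [this paper]** | Any | $a+r\sqrt{\ln(1+ar/\epsilon^2)}+33r$ | Yes |
| **Lower bound [this paper]** | Worst case | $a+r\sqrt{\ln(ar/\epsilon^2)}-27r$ | Not required |

*Table 1. Main terms of regret bounds, with $a$ and $r$ as in the abstract. Additive terms proportional to $G_T$ are omitted. In [3], $\sqrt{Q_T}$ is replaced by $\sqrt T$ times a known bound on $G_T$.*

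### 1.1 Previous results

Most progress since [1] concerns the Euclidean regularizer. Cutkosky and Boahen [7] showed that regret $\widetilde O(\|u\|G_T\sqrt T)$ is impossible when neither $\|u\|$ nor $G_T$ is known. Cutkosky [8] obtained it up to additive terms of order $G_T\|u\|^3+G_T\sqrt T$. Mhammedi and Koolen [5] gave a scale-free version and proved that the cubic term is essentially unavoidable.

Jacobsen and Cutkosky [9] and Zhang et al. [6] removed $T$ from the logarithm. The leading constant in [6] comes arbitrarily close to the optimal value $\sqrt2$ identified in [10]. Cutkosky and Mhammedi [11] obtained different, incomparable additive terms by giving up scale invariance. The recent conic algorithms of Grand-Clément, Kwon and Orabona [12] cover strongly convex squared norms.

Less is known about general regularizers. Foster et al. [3] obtained a square-root dependence on $R(u)$ by aggregating copies of Mirror Descent. They need a bound on the loss vectors, and their bound multiplies $R(u)$ by a logarithm of $T$. For squared norms, the reduction of Cutkosky and Orabona [4] separates the logarithm from $\lambda$, up to constant factors.

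To our knowledge, no earlier result attains the tuned bound with its constant for arbitrary regularizers, or identifies the next term, even for loss vectors of unit norm.

### 1.2 Overview of the Results

Section 3 presents Mix FTRL. Its regret bound (Theorem 1) holds under the same assumptions as (1). The leading term is exactly the bound of tuned FTRL, and the logarithm multiplies only the distance $r$. This matters whenever $a$ is much larger than $r$, as it can be for entropic regularizers and for $p$-norms with $p$ close to $1$.

On a set of radius $r$, the entire regret is at most $\big(a+r\sqrt{\ln(1+a/r)}+145r\big)\sqrt{Q_T}$ (Corollary 1). On arbitrary sets, one setting of the algorithm achieves the improved main term while never exceeding (1) by more than an absolute constant factor (Corollary 2).

Section 4 gives the lower bound (Theorem 2). For all $\epsilon\le r<a$, the two theorems determine the best possible coefficient of $\sqrt{Q_T}$ up to an additive $O(r)$. The logarithm splits as
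$$\ln\frac{ar}{\epsilon^2}=2\ln\frac r\epsilon+\ln\frac ar .$$
The first summand is the known cost of an unknown distance to the competitor [10]. The second is new. It is the cost of an unknown learning rate, and it vanishes for the Euclidean regularizer.

## 2. Notation and Preliminaries

Let $V$ be a finite-dimensional real space with norm $\|\cdot\|$, and let $V^*$ be its dual with norm $\|\cdot\|_*$. The decision set $K\subseteq V$ is non-empty, closed and convex, with diameter $D\in[0,\infty]$. We write
$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\langle\ell_t,w_t-u\rangle,\qquad \operatorname{Regret}_T=\sup_{u\in K}\operatorname{Regret}_T(u).$$
We also write $L_t=\sum_{i\le t}\ell_i$, $G_0=0$ and $x_+=\max\{x,0\}$.

### 2.1 Convex Analysis

A function $f$ on a convex set $C$ is *$\lambda$-strongly convex* if, for all $x,y\in C$ and $\gamma\in[0,1]$,
$$f(\gamma x+(1-\gamma)y)\le\gamma f(x)+(1-\gamma)f(y)-\tfrac\lambda2\gamma(1-\gamma)\|x-y\|^2 .$$
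Its conjugate is $f^*(\theta)=\sup_{x\in C}(\langle\theta,x\rangle-f(x))$. A differentiable convex $\Psi:V^*\to\mathbb R$ is *$\sigma$-smooth* if, for all $\theta,g\in V^*$,
$$\Psi(\theta+g)-\Psi(\theta)-\langle g,\nabla\Psi(\theta)\rangle\le\tfrac\sigma2\|g\|_*^2 . \tag{2}$$
We use the standard duality between these notions; see [1, Proposition 2] and [13, Section 3.5].

**Proposition 1 (Duality).** *Let $\sigma>0$.*

1. *Let $f$ be lower semi-continuous and $\frac1\sigma$-strongly convex on a non-empty closed convex set. Then $f^*$ is finite and $\sigma$-smooth, its gradient is Lipschitz, and $\nabla f^*(\theta)$ is the unique maximizer in the definition of $f^*(\theta)$.*
2. *If $\Psi$ is $\sigma$-smooth, then $\Psi^*$ is lower semi-continuous and $\frac1\sigma$-strongly convex on the set where it is finite.*

Throughout, $R:K\to[0,\infty)$ is lower semi-continuous and $\lambda$-strongly convex. Translating $K$ does not affect regret, so **we place the minimizer of $R$ at the origin**. Strong convexity then gives $\|u\|\le\sqrt{2R(u)/\lambda}$ for all $u\in K$.

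### 2.2 Clipped Losses

Our algorithm predicts $0$ until it sees a non-zero loss vector, and it starts counting rounds with that vector. We may therefore assume $\ell_1\neq0$. Following Cutkosky [8], define
$$g_t=\frac{G_{t-1}}{G_t}\,\ell_t,\qquad \theta_t=-\sum_{i\le t}g_i,\qquad U_t=\sum_{i\le t}\|g_i\|_*^2 .$$
In each round, either $G_t=G_{t-1}$ and $g_t=\ell_t$, or $\|\ell_t\|_*=G_t$ and $\|g_t\|_*=G_{t-1}$. Hence
$$\|g_t\|_*\le G_{t-1},\qquad \|\ell_t-g_t\|_*=G_t-G_{t-1},\qquad U_t=Q_t-G_t^2. \tag{3}$$

## 3. Mix FTRL

Mix FTRL averages copies of FTRL, which we call experts. Several of its ingredients are known. Aggregating learners of different radii comes from [3]. Giving each expert its own rate and a second-order correction comes from multi-scale expert algorithms [14, 15] and from Prod [16]. Our weights correspond to a shifted entropy, as used for example in [9]. Admitting large radii only gradually is the idea of [8].

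The new element is a design of the grid and the scores under which the aggregation loses nothing in the first two terms. In particular, the learning rates are spaced like the perfect squares. About $\sqrt{a/r}$ of them suffice to come within $O(r\sqrt{Q_T})$ of the tuned bound, and this count produces the summand $\ln(a/r)$.

**Parameters.** The algorithm takes a number $\epsilon>0$ and *thresholds* $H_t:[0,\infty)\to[0,\infty)$, where $H_t$ is computed from $\ell_1,\dots,\ell_t$. We require $H_t(x)$ to be non-decreasing in both $t$ and $x$, and positively homogeneous of degree one in the loss vectors. On bounded sets one can take $H_t=0$.

**Experts.** An expert is a tuple of integers $i=(n,j,k,m)$ with
$$n\ge3,\qquad j\ge0,\qquad k\ge1,\qquad m\ge0,\qquad k\,e^{j/n}\le e^{n^2/2}. \tag{4}$$
Its radius, scale, learning rate, aggregation rate and prior weight are, respectively,
$$\rho=\epsilon e^{j/n},\qquad s=G_1e^{m/n},\qquad \eta=\frac{k^2\rho}{s},\qquad \beta=\frac{n}{\rho s},\qquad \pi=n^{-7}e^{-n^2/2}.$$
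We suppress the dependence of these quantities on $i$. Let
$$h_i(\theta)=\max_{x\in K,\ \|x\|\le\rho}\Big(\langle\theta,x\rangle-\frac{R(x)}{\lambda\eta}\Big),\qquad x_{i,t}=\nabla h_i(\theta_t).$$
By Proposition 1, $h_i$ is $\eta$-smooth and $x_{i,t}$ is the maximizer at $\theta_t$. In other words, $x_{i,t}$ is an FTRL prediction.

**Scores and weights.** The experts *alive* after round $t$ form the set
$$A_t=\{i:\ s\ge\sqrt{Q_t}+2nG_t\}.$$
Note that $A_{t+1}\subseteq A_t$. For $i\in A_t$ and $\mu\ge0$, define
$$S_{i,t}=h_i(\theta_t)-\frac{\eta U_t}{2}-\frac{n\rho\,U_t}{2(s-nG_t)}-\rho s-\rho H_t(\rho/2),\qquad p_{i,t}(\mu)=\pi\big(e^{\beta(S_{i,t}-\mu)}-1\big)_+ .$$

> **Algorithm 1: Mix FTRL**
>
> Set $w_1=0$. For $t=1,2,\dots$:
> 1. Predict $w_t$ and observe $\ell_t$.
> 2. Let $\mu_t$ be the smallest $\mu\ge0$ with $\sum_{i\in A_t}p_{i,t}(\mu)\le1$.
> 3. Set $w_{t+1}=\sum_{i\in A_t}p_{i,t}(\mu_t)\,x_{i,t}$.

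Lemma 1 below shows that only polynomially many (in $t$) scores are positive, so the sums are finite. Since $0\in K$, we have $w_{t+1}\in K$.

If all loss vectors are multiplied by $c>0$, then $s$, $S_{i,t}$ and $\mu_t$ are multiplied by $c$, while $\eta$ and $\beta$ are divided by $c$. The sets $A_t$, the weights and the points $x_{i,t}$ do not change. The algorithm is therefore scale-free.

To state the bound, let
$$P_T=\sup\{x\ge0:\ H_t(x)<\|L_t\|_*\text{ for some }t<T\},\qquad J_T=\min\{2P_T,D\}\,(G_T-G_1),$$
with the conventions $\sup\emptyset=0$ and $\infty\cdot0=0$.

**Theorem 1 (Regret of Mix FTRL).** *Let $K$ be a non-empty closed convex set. Let $R:K\to[0,\infty)$ be lower semi-continuous, $\lambda$-strongly convex and minimized at $0$. For $u\in K$, put $a=\sqrt{2R(u)/\lambda}$ and $r=\max\{\epsilon,\|u\|\}$. For every loss sequence, every $T\ge1$ and every $u\in K$,*
$$\operatorname{Regret}_T(u)\le\bigg(a+r\sqrt{\ln\Big(1+\frac{ar}{\epsilon^2}\Big)}+33r\bigg)\sqrt{Q_T}+\Big(110+10\ln\frac r\epsilon\Big)rG_T+2rH_T(r)+J_T .$$
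*Moreover, $\operatorname{Regret}_T(0)\le\epsilon\sqrt{Q_T}+J_T$.*

On a bounded set, all additive terms can be absorbed into the main term.

**Corollary 1 (Bounded Decision Sets).** *Suppose $r=\max_{v\in K}\|v\|$ is positive and finite. With $\epsilon=r$ and $H_t=0$, Mix FTRL satisfies, for all $u\in K$,*
$$\operatorname{Regret}_T(u)\le\Big(a+r\sqrt{\ln(1+a/r)}+145\,r\Big)\sqrt{Q_T}.$$

*Proof.* Use $J_T\le2rG_T$ and $G_T\le\sqrt{Q_T}$ in Theorem 1. ∎

For $\lambda=1$, the corresponding bounds in [1] are $13.3\sqrt{Q_T\sup_KR}$ for SOLO FTRL and $5.3\sqrt{Q_T\sup_KR}$ for AdaFTRL. Corollary 1 gives $(\sqrt2+o(1))\sqrt{Q_TR(u)}$ as $R(u)/r^2\to\infty$.

**Corollary 2 (Arbitrary Decision Sets).** *Let $\Pi=2rH_T(r)+J_T$.*

1. *If $H_t(x)=\sum_{1\le i\le\min\{t,\,x^2/\epsilon^2\}}\|\ell_i\|_*$, then*
$$\Pi\le2\min\Big\{\frac{r^3G_T}{\epsilon^2},\frac{r^2\sqrt{Q_T}}{\epsilon}\Big\}+\min\{2\epsilon\sqrt{T-1},D\}\,G_T .$$
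*For $\epsilon=1/\lambda$, the whole bound of Theorem 1 is then at most an absolute constant times the bound (1).*
2. *If $H_t(x)=G_tx^2/\epsilon^2$, then*
$$\Pi\le\frac{2r^3G_T}{\epsilon^2}+2\epsilon\,G_T\max_{t\le T}\sqrt{\|L_t\|_*/G_t}.$$

*Proof.* In part 1, $H_t(x)<\|L_t\|_*$ forces $x^2/\epsilon^2<t$, so $P_T\le\epsilon\sqrt{T-1}$. The sum $H_T(r)$ has at most $r^2/\epsilon^2$ terms. It is therefore at most $r^2G_T/\epsilon^2$ and, by Cauchy–Schwarz, at most $r\sqrt{Q_T}/\epsilon$.

Since $r\le\max\{a,\epsilon\}$, each of $a$, $r$, $r\sqrt{\ln(1+ar/\epsilon^2)}$, $r\ln(r/\epsilon)$ and $r^2/\epsilon$ is at most $\max\{a,\epsilon\}^2/\epsilon$. For $\epsilon=1/\lambda$ this equals $\max\{2R(u),1/\lambda\}$. Together with $G_T\le\sqrt{Q_T}$, this proves the comparison with (1).

Part 2 is immediate from the definition of $P_T$. ∎

The terms in Corollary 2 are of the kind introduced in [8] and studied in [5]. Our improvement is in the main term.

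### 3.1 Proof of Regret Bound for Mix FTRL

We first locate the experts that can receive positive weight.

**Lemma 1 (Positive Scores).** *If $i\in A_t$ and $S_{i,t}>0$, then*
$$k^2+n<t/2,\qquad \sqrt{Q_t}\le s<\sqrt{tQ_t},\qquad H_t(\rho/2)<\|L_t\|_* .$$
*Consequently, the number of such experts is bounded by a polynomial in $t$, and $\|w_t\|\le\min\{2P_T,D\}$ for all $t\le T$.*

*Proof.* Since $R\ge0$, we have $h_i(\theta_t)\le\rho\|\theta_t\|_*$. Dividing $S_{i,t}>0$ by $\rho$ and using Cauchy–Schwarz gives
$$\sqrt{tU_t}\ \ge\ \|\theta_t\|_*\ >\ s+\frac{(k^2+n)U_t}{2s}+H_t(\rho/2).$$
The right side is at least $\sqrt{2(k^2+n)U_t}$, which gives the first claim. It is also at least $s$, which together with $i\in A_t$ gives the second. The third follows from $\|\theta_t\|_*\le\|L_t\|_*+G_t\le\|L_t\|_*+s$, where we used (3).

For such an expert, $n,k<t$, and $j\le n^3/2$ by (4). For each $n$, at most $1+\frac n2\ln t$ values of $m$ are possible. Finally, every expert with positive weight in $w_t$, $t\le T$, has $\rho\le2P_T$, and both $0$ and $w_t$ lie in $K$. ∎

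Our potential is built from the non-negative, non-decreasing convex function $\psi(x)=e^{x_+}-1-x_+$, whose derivative is $(e^x-1)_+$. We also need the following consequence of the Taylor series of the logarithm:
$$y-\ln(1+y)\le\frac{y^2}{2(1-|y|)}\qquad\text{for }|y|<1. \tag{5}$$

**Lemma 2 (One Step).** *For $x\in\mathbb R$ and $|y|\le1/2$,*
$$\psi\big(x+\ln(1+y)\big)\le\psi(x)+(e^x-1)_+\,y+y^2 .$$

*Proof.* The function $W\mapsto\psi(\ln W)+\ln W$ equals $\ln W$ on $(0,1]$ and $W-1$ on $[1,\infty)$. It is concave, with derivative $\max\{1,1/W\}$. Bounding its value at $e^x(1+y)$ by its tangent at $e^x$ gives
$$\psi\big(x+\ln(1+y)\big)+\ln(1+y)\le\psi(x)+\max\{e^x,1\}\,y .$$
Now write $\max\{e^x,1\}=(e^x-1)_++1$ and apply (5). ∎

Every living expert pays the error term $y^2$. The next lemma shows that the total is small.

**Lemma 3 (Cost of the Grid).** *For every $t\ge1$, $\ \sum_{i\in A_t}\pi\beta\rho^2\le\epsilon/(3\sqrt{Q_t})$.*

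*Proof.* The summand equals $\pi n\rho/s$. Fix $n$. The living scales form a geometric sequence bounded below by $\sqrt{Q_t}$, so
$$\sum_m\frac1s\le\frac{1}{(1-e^{-1/n})\sqrt{Q_t}}\le\frac{n+1}{\sqrt{Q_t}} .$$
By (4), there are at most $n^3/2+1$ values of $j$, and each allows at most $\epsilon e^{n^2/2}/\rho$ values of $k$. Thus $\sum_{j,k}\rho\le(n^3/2+1)\,\epsilon e^{n^2/2}$. For $n\ge3$ we have $(n+1)(n^3/2+1)\le0.8\,n^4$. The whole sum is therefore at most
$$\frac{0.8\,\epsilon}{\sqrt{Q_t}}\sum_{n\ge3}\frac1{n^2}\le\frac{\epsilon}{3\sqrt{Q_t}}. \qquad ∎$$

**Lemma 4 (Clipped Loss).** *For every $T\ge1$ and every $i\in A_T$,*
$$\sum_{t=1}^T\langle g_t,w_t\rangle\le\epsilon\sqrt{Q_T}-\mu_T\qquad\text{and}\qquad\mu_T\ge S_{i,T}-\rho s\Big(\frac n2+3\Big).$$

*Proof.* Define
$$\Phi_t(\mu)=\mu+\sum_{i\in A_t}\frac\pi\beta\,\psi\big(\beta(S_{i,t}-\mu)\big),\qquad\mu\ge0 .$$
By Lemma 1, only finitely many terms are non-zero. The function is convex with derivative $1-\sum_ip_{i,t}(\mu)$, so $\mu_t$ minimizes it. No score is positive at $t=1$, so $\Phi_1(\mu_1)=0$.

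Fix $t\ge2$. For $i\in A_{t-1}$, let $y_i=-\beta\langle g_t,x_{i,t-1}\rangle$. By (3) and the definition of $A_{t-1}$,
$$|y_i|\le\beta\rho\|g_t\|_*=\frac{n\|g_t\|_*}{s}\le\frac{nG_{t-1}}{s}\le\frac12 .$$
Suppose that $i\in A_t$. Smoothness of $h_i$ gives
$$h_i(\theta_t)-\frac{\eta U_t}2\le h_i(\theta_{t-1})-\frac{\eta U_{t-1}}2+\frac{y_i}\beta .$$
Since $G_t$ and $H_t$ are non-decreasing in $t$, it follows from (5) that
$$\beta(S_{i,t}-S_{i,t-1})\le y_i-\frac{(n\|g_t\|_*/s)^2}{2(1-nG_{t-1}/s)}\le y_i-\frac{y_i^2}{2(1-|y_i|)}\le\ln(1+y_i).$$
We use monotonicity of $\psi$, add non-negative terms for the experts in $A_{t-1}\setminus A_t$, and then apply Lemmas 2 and 3:
$$\begin{aligned}
\Phi_t(\mu_t)\le\Phi_t(\mu_{t-1})&\le\mu_{t-1}+\sum_{i\in A_{t-1}}\frac\pi\beta\,\psi\big(\beta(S_{i,t-1}-\mu_{t-1})+\ln(1+y_i)\big)\\
&\le\Phi_{t-1}(\mu_{t-1})-\langle g_t,w_t\rangle+\frac{\epsilon\|g_t\|_*^2}{3\sqrt{Q_{t-1}}}.
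\end{aligned}$$
Because $\|g_t\|_*^2\le Q_{t-1}$,
$$\frac{\|g_t\|_*^2}{3\sqrt{Q_{t-1}}}\le\sqrt{Q_{t-1}+\|g_t\|_*^2}-\sqrt{Q_{t-1}}\le\sqrt{Q_t}-\sqrt{Q_{t-1}} .$$
Summing over $t$, and using $g_1=0$ and $\Phi_T(\mu_T)\ge\mu_T$, proves the first claim.

For the second claim, $p_{i,T}(\mu_T)\le1$ and $n\ge3$ imply
$$\beta(S_{i,T}-\mu_T)\le\ln(1+1/\pi)\le\frac{n^2}2+\ln(2n^7)\le\frac{n^2}2+3n .$$
It remains to divide by $\beta=n/(\rho s)$. ∎

*Proof of Theorem 1.* By (3), Lemma 1 and $w_1=0$,
$$\operatorname{Regret}_T(u)\le\sum_{t=1}^T\langle g_t,w_t\rangle+\langle\theta_T,u\rangle+\|u\|G_T+J_T . \tag{6}$$
The bound on $\operatorname{Regret}_T(0)$ follows from Lemma 4 and $\mu_T\ge0$. For general $u$, write $Q=Q_T$, $G=G_T$ and $\Lambda=\ln(1+ar/\epsilon^2)$.

*Choice of an expert.* Let $n=\lceil\sqrt\Lambda\rceil+3$. Take the smallest $j\ge0$ with $\rho\ge r$ and the smallest $m\ge0$ with $s\ge\sqrt Q+2nG$. Then
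$$\rho\le e^{1/n}r\le2r,\qquad s\le e^{1/n}\big(\sqrt Q+2nG\big). \tag{7}$$
Put $x=as/(\rho\sqrt Q)$ and $k=\lfloor\sqrt x\rfloor+1$.

We check condition (4). Since $G\le\sqrt Q$, we have $x\le e^{1/n}(1+2n)\,a/r$. Also $r\max\{a,r\}/\epsilon^2\le e^\Lambda$, because $r>a$ is possible only if $r=\epsilon$. Using $k^2\le4\max\{1,x\}$, $n\ge3$ and $\Lambda\le(n-3)^2\le n^2-3n$, we obtain
$$\big(ke^{j/n}\big)^2=\frac{k^2\rho^2}{\epsilon^2}\le4e^{3/n}(1+2n)\,e^\Lambda\le e^{3n+\Lambda}\le e^{n^2}.$$
So $i=(n,j,k,m)$ is an expert, and it belongs to $A_T$.

*Its learning rate.* Let $\eta^*=a/\sqrt Q=x\rho/s$. Since $0<k^2-x\le2k$ and $s\ge\sqrt Q$,
$$\frac{a^2}{2\eta}+\frac{\eta Q}2=a\sqrt Q+\frac{Q(\eta-\eta^*)^2}{2\eta}=a\sqrt Q+\frac{\rho Q}{2s}\cdot\frac{(k^2-x)^2}{k^2}\le(a+2\rho)\sqrt Q .$$
Because $U_T=Q-G^2$ and $\eta\ge\eta^*$, this gives
$$\frac{a^2}{2\eta}+\frac{\eta U_T}2\le(a+2\rho)\sqrt Q-\frac{aG^2}{2\sqrt Q}. \tag{8}$$

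*Its score.* Since $\|u\|\le\rho$, we have $h_i(\theta_T)\ge\langle\theta_T,u\rangle-a^2/(2\eta)$. Moreover, $U_T/(s-nG)\le\sqrt Q$ and $\rho H_T(\rho/2)\le2rH_T(r)$. Combining these facts with (6), (8) and Lemma 4 yields
$$\operatorname{Regret}_T(u)\le a\sqrt Q-\frac{aG^2}{2\sqrt Q}+X+2rH_T(r)+J_T, \tag{9}$$
where
$$X=\epsilon\sqrt Q+rG+\rho\sqrt Q\Big(\frac n2+2\Big)+\rho s\Big(\frac n2+4\Big).$$

*Collecting terms.* By (7), $e^{2/n}\le1+3/n$ and $3\le n\le\sqrt\Lambda+4$,
$$\begin{aligned}
X&\le r\sqrt Q+rG+\Big(1+\frac3n\Big)r\Big[(n+6)\sqrt Q+n(n+8)G\Big]\\
&\le(n+16)\,r\sqrt Q+\big[(n+3)(n+8)+1\big]rG\\
&\le(\sqrt\Lambda+20)\,r\sqrt Q+(5\Lambda+110)\,rG .
\end{aligned}$$
Finally, $\Lambda\le2\ln(r/\epsilon)+\ln(1+a/r)$, and the inequality $\ln(1+y)\le\sqrt y$ gives
$$5rG\ln\Big(1+\frac ar\Big)\le5G\sqrt{ar}\le\frac{aG^2}{2\sqrt Q}+12.5\,r\sqrt Q .$$
The first term on the right cancels the negative term in (9), and the theorem follows. ∎

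## 4. Lower Bound

The next theorem applies even to algorithms that are told that all loss vectors have unit norm. For randomized algorithms it holds for the expected regret, since each $w_t$ can be replaced by its mean. The proof is in Appendix A.

**Theorem 2 (Lower Bound).** *Let $0<\epsilon\le r<a$ and $T_0\ge1$. There exist a finite-dimensional normed space, a compact convex set $K\ni0$ with $\|u\|\le r$ on $K$, and a lower semi-continuous $1$-strongly convex $R:K\to[0,a^2/2]$ with $R(0)=0$, for which the following holds.*

*Suppose an algorithm guarantees $\operatorname{Regret}_T(0)\le\epsilon\sqrt T$ for all $T$ and all sequences of unit-norm loss vectors. Then, for some $T\ge T_0$ and some such sequence,*
$$\operatorname{Regret}_T\ge\bigg(a+r\sqrt{\ln\frac{ar}{\epsilon^2}}-27r\bigg)\sqrt T .$$
*If $\epsilon=r$, the conclusion holds for every algorithm, with no assumption on $\operatorname{Regret}_T(0)$.*

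On unit-norm sequences $J_T=0$, so Mix FTRL satisfies the hypothesis. With either choice in Corollary 2, its remaining additive terms are bounded by a function of $r$ and $\epsilon$ alone. The coefficients of $\sqrt T$ in Theorems 1 and 2 differ by at most $61r$, however large $a/r$ and $r/\epsilon$ are.

The case $\epsilon=r$ shows that Corollary 1 is tight in the same sense. On these instances, FTRL with a known horizon has regret at most $a\sqrt T$. Not knowing the horizon therefore costs an additional $r\sqrt{T\ln(a/r)}$, up to $O(r\sqrt T)$.

Theorem 2 concerns the worst decision set and regularizer with given $a$ and $r$. Particular sets may admit smaller regret.

## 5. Conclusions

For every decision set and every strongly convex regularizer, a scale-free algorithm can attain the bound of tuned FTRL with an additive overhead. The main part of this overhead is $r\sqrt{Q_T\ln(1+ar/\epsilon^2)}$, and in general it cannot be reduced by more than $O(r\sqrt{Q_T})$.

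We have not optimized the constants in the $O(r)$ terms. Mix FTRL also solves polynomially many FTRL problems per round, whereas SOLO FTRL solves one. It remains open whether a constant number per round suffices for the same guarantee.

## Appendix A. Lower Bound Proof

The adversary plays random signs and stops at one of $n$ times. Each of these times has its own competitor, whose gain is a deterministic amount plus a random fluctuation. The fluctuations are asymptotically independent, and the adversary stops at the first large one. Stopping a random walk to prove an anytime lower bound is a known technique; see [17].

The main difficulty is to fit all the competitors under one strongly convex regularizer without increasing $a$ by the size of the fluctuation. For this we need a function whose curvature in the coordinates $\theta_1,\dots,\theta_m$ drops below $1$ unless $\theta_0$ is close to $1$.

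In this appendix $|\cdot|$ is the Euclidean norm, and the letters used for experts in Section 3 are reassigned. Call $(x,y)\in\{0,\pm1\}\times\{0,\pm1\}^m$ a *state* if $x=1$ or $y=0$.

**Lemma 5 (Block Function).** *Let $m\ge1$ and $c=1/(108m)$. There is a convex $\varphi:\mathbb R\times\mathbb R^m\to[0,\infty)$ with $\varphi(0)=0$, a Lipschitz gradient, and all partial derivatives in $[-2,2]$, such that:*

1. *$\varphi(\theta)\ge\langle\theta,v\rangle-|v|^2/2$ for every $\theta$ and every state $v$.*
2. *Along every line parallel to a coordinate axis, $\varphi''\le1$ almost everywhere.*
3. *Let $0<\delta\le1$. Along every line parallel to an axis $j\ge1$ on which $|\theta_0-1|\ge\delta$, we have $\varphi''\le1-c\delta^2/8$ almost everywhere.*

*Proof.* On the box $[-2,2]\times[-1,1]^m$, define
$$q(x,y)=\frac{x^2+|y|^2}{2}+c\,(1-x)^2|y|^2 .$$
For a direction $(d_0,d)$, put $A=|y||d_0|$ and $B=|1-x||d|$. The second derivative of $q$ in this direction satisfies
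$$q''\ge d_0^2+|d|^2+2c\,(A^2+B^2-4AB).$$
On the box, $A^2\le md_0^2$ and $B^2\le9|d|^2$. Using first $4AB\le A^2+4B^2$ and then $4AB\le8A^2+B^2/2$, we obtain the two bounds
$$q''\ge d_0^2+\tfrac12|d|^2\qquad\text{and}\qquad q''\ge\big(1+c(1-x)^2\big)|d|^2 . \tag{10}$$

In particular, $q$ is strongly convex on the box. Let $\varphi=q^*$. By Proposition 1, $\nabla\varphi$ is Lipschitz and takes values in the box. From $q\ge0=q(0)$ we get $\varphi\ge0=\varphi(0)$. Part 1 holds because $q(v)=|v|^2/2$ for every state $v$.

Let $v=(x,y)=\nabla\varphi(\theta)$ and $v'=\nabla\varphi(\theta+se_j)$. Adding the optimality conditions for $v$ and $v'$ gives
$$\langle\nabla q(v')-\nabla q(v),\,v'-v\rangle\le s\,(v'_j-v_j).$$
The left side is the average of $q''$, in direction $v'-v$, over the segment from $v$ to $v'$. Apply (10) and let $s\to0$, so that $v'\to v$. Wherever the second derivative along axis $j$ exists, we find that it is at most $1$ for $j=0$, and at most $1/(1+c(1-x)^2)$ for $j\ge1$. This proves part 2.

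For part 3, suppose $|x-1|<\delta/2$. Then $x$ is interior to $[-2,2]$, so $\theta_0=\partial_xq(x,y)$, which reads
$$\theta_0-1=(x-1)(1+2c|y|^2).$$
This would give $|\theta_0-1|<\delta$. Hence $|x-1|\ge\delta/2$ on the line, and $\varphi''\le1/(1+c\delta^2/4)\le1-c\delta^2/8$. ∎

*Proof of Theorem 2.* Replacing $K$ by $rK$ and $R$ by $r^2R(\cdot/r)$ preserves strong convexity and multiplies $a$, $\epsilon$ and the regret by $r$. So we assume $r=1$, and thus $0<\epsilon\le1<a$.

**Step 1: Parameters.** Let $z=\sqrt{\ln(a/\epsilon^2)}$ and $m=\lfloor z\rfloor+1$, and take $c$ and $\varphi$ from Lemma 5. Let $n$ be the largest positive integer with
$$691200\,mn^2\ln n\le(a-2)_+ .$$
Put
$$\delta=\frac1{5n},\qquad\beta=\frac{c\delta^2}{128}=\frac1{345600\,mn^2}.$$
Let $b=a-1$ if $n=1$ and $b=a-2$ otherwise, so that $b>0$. Let $\sigma=1+1/b$. Then
$$\sigma\Big(b^2+b+\frac{2\ln n}\beta\Big)\le a^2 . \tag{11}$$
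Indeed, the left side equals $(b+1)^2$ if $n=1$, and it is at most $(b+1)(b+2)$ otherwise.

Let $z_0=\sqrt{2\ln(n/\epsilon)}$. Since $n^2\le a$, we have $z_0\le z$ and $\ln(2n)\le1+z^2$. Maximality of $n$ gives
$$a<2+691200\,m(2n)^2\ln(2n)\le e^{15}(1+z)(1+z^2)\,n^2\le e^{15+2z}n^2 .$$
Thus $z^2\le z_0^2+15+2z$, and so
$$z-5\le z_0\le z<m . \tag{12}$$

Finally, let $N\ge T_0$ be a large integer, and for $k=1,\dots,n$ put
$$t_k=(n+k)^2N,\qquad\alpha_k=b/\sqrt{t_k}.$$
Then $t_n\le4t_1$ and $\alpha_k\le\alpha_1$. We take $N$ large enough that $\alpha_1\le1/2$ and $4\beta\alpha_1^2\le1/b$. Step 4 adds two more requirements on $N$. None of them depends on the algorithm.

**Step 2: The norm and the regularizer.** Let $V=(\mathbb R\times\mathbb R^m)^{t_n}\times\mathbb R^n$. A point consists of $t_n$ blocks and a vector $p\in\mathbb R^n$. Collect the zeroth coordinates of the blocks in a vector $x$ and their other coordinates in a vector $y$. Define
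$$\|(x,y,p)\|=\max\big\{\|x\|_\infty,\ \|y\|_\infty+\|p\|_1\big\}.$$
A *move* is a dual vector of one of the following two types, where $e$ is a standard basis vector:

- Type I: $(\pm e,0,0)$.
- Type II: $(0,\pm e,\xi)$ with $\xi\in\{\pm1\}^n$.

The norm of a point is its largest pairing with a move. Hence the dual unit ball is the convex hull of the moves. Testing on a basis vector shows that each move has dual norm exactly $1$.

Write a dual vector as $(\theta,\zeta)$, with blocks $\theta^{(i)}$ and $\zeta\in\mathbb R^n$. Let $f(w)=\max_{|v|\le1}(vw-bv^2/2)$ for $w\in\mathbb R$. This function is convex, $f\ge0=f(0)$, $|f'|\le1$, and $f'$ is $\frac1b$-Lipschitz. Define
$$F_k(\theta,\zeta)=\sum_{i=1}^{t_n}\alpha_k^2\,\varphi\Big(\frac{\theta^{(i)}}{\alpha_k}\Big)+f(\zeta_k),\qquad\Psi=\frac1\beta\ln\Big(\frac1n\sum_{k=1}^ne^{\beta F_k}\Big).$$
The function $\Psi$ is convex, its gradient is locally Lipschitz, and $\Psi\ge0=\Psi(0)$.

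We claim that $\Psi$ is $\sigma$-smooth. Let $\omega$ be the probability vector with $\omega_k\propto e^{\beta F_k}$. Along any line, almost everywhere,
$$\Psi''=\sum_k\omega_kF_k''+\beta\operatorname{Var}_{k\sim\omega}(F_k') .$$
If the direction of the line is a move of type I, then $F_k''\le1$ and $|F_k'|\le2\alpha_1$. Thus $\Psi''\le1+4\beta\alpha_1^2\le\sigma$.

Suppose the direction is a move of type II in block $i$. The numbers $\theta^{(i)}_0/\alpha_k$ are constant along the line and proportional to $n+k$. Since $\frac{1+\delta}{1-\delta}\le1+\frac1{2n}$, at most one of them lies in $(1-\delta,1+\delta)$. Let $k^*$ be its index, or any index if there is none. Lemma 5 and $c\delta^2/8=16\beta$ give
$$F_k''\le\sigma-16\beta\,\mathbf 1[k\ne k^*],\qquad|F_k'|\le1+2\alpha_1\le2 .$$
The variance is at most $\sum_k\omega_k(F'_k-F'_{k^*})^2\le16(1-\omega_{k^*})$. Therefore
$$\Psi''\le\sigma-16\beta(1-\omega_{k^*})+16\beta(1-\omega_{k^*})=\sigma .$$

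Integrating twice proves (2) whenever $g$ is a multiple of a move. The left side of (2) is convex in $g$, and every $g$ is a convex combination of moves scaled by $\|g\|_*$. So (2) holds for all $g$, which proves the claim.

Now define
$$K=\{u\in V:\ \|u\|\le1,\ \sigma\Psi^*(u)\le a^2/2\},\qquad R=\sigma\Psi^*\ \text{ on }K .$$
By Proposition 1, $K$ is compact and convex, and $R$ is lower semi-continuous and $1$-strongly convex. From $\Psi\ge0=\Psi(0)$ we get $\Psi^*\ge0=\Psi^*(0)$. So $K$ and $R$ have the properties stated in the theorem.

**Step 3: The losses and the competitors.** The adversary visits the blocks in order. In each block it first plays the type I move of that block with a uniformly random sign. If the sign is negative, it goes on to the next block. If the sign is positive, it first plays $m$ moves of type II, one for each remaining coordinate of the block, each with a uniformly random sign and a uniformly random $\xi$. All random choices are independent.

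The loss vector $\ell_t$ is the negative of the $t$-th move. Write $-L_t=(\Theta_t,Z_t)$ with $Z_t\in\mathbb R^n$. For $t\le t_n$, every block of $\Theta_t$ is a state, and $|\Theta_t|^2=t$.

For $0\le v\le1-\alpha_1$, consider the competitor $u_{k,v}=(\alpha_k\Theta_{t_k},\,ve_k)$. Its norm is at most $1$. By part 1 of Lemma 5 and the definition of $f$,
$$\Psi(\theta,\zeta)\ge F_k(\theta,\zeta)-\frac{\ln n}\beta\ge\langle(\theta,\zeta),u_{k,v}\rangle-\frac{b^2}2-\frac b2-\frac{\ln n}\beta$$
for all $(\theta,\zeta)$. By (11), it follows that $u_{k,v}\in K$. Let $Y_t=\sum_{i\le t}\langle\ell_i,w_i\rangle$ be the loss of the algorithm. Then
$$\operatorname{Regret}_{t_k}\ge\operatorname{Regret}_{t_k}(u_{k,v})=Y_{t_k}+b\sqrt{t_k}+vZ_{t_k,k}. \tag{13}$$

**Step 4: The stopping time.** By the law of large numbers, the fraction of type II moves among the first $t_k$ moves converges in probability to $\nu=m/(m+2)$ as $N\to\infty$. Given the types of the moves, the variables $Z_{t_k,k}$, $k=1,\dots,n$, are independent sums of random signs. Hence the variables $Z_{t_k,k}/\sqrt{\nu t_k}$ converge jointly in distribution to $n$ independent standard normals.

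Let $E$ be the event that $Z_{t_k,k}>(z_0-2)\sqrt{\nu t_k}$ for some $k$. Let $\tau$ be the first such $t_k$ on $E$, and let $\tau=t_n$ otherwise.

A standard normal variable exceeds $w-1$ with probability at least $0.24\,e^{-w^2/2}$. This is clear for $w<0$, and for $w\ge0$ it follows by integrating the density over $[w-1,w]$. Put $\kappa=\epsilon e^{z_0}/7$. Taking $w=z_0-1$ and using $e^{-z_0^2/2}=\epsilon/n$, the probability of exceeding $z_0-2$ is at least $0.24\,e^{z_0-1/2}\epsilon/n>\kappa/n$. The limit of $\Pr[E^c]$ is therefore smaller than $e^{-\kappa}$. For large $N$ we get $\Pr[E^c]\le e^{-\kappa}$, and so
$$\Pr[E]>0\qquad\text{and}\qquad\Pr[E]\ge(e^\kappa-1)\Pr[E^c]\ge\kappa\Pr[E^c]. \tag{14}$$

Let $h=(1-\alpha_1)\sqrt\nu\,(z_0-2)$. Since $1-2/m\le\sqrt\nu\le1$ and $z_0<m$, we have $\sqrt\nu\,(z_0-2)\ge z_0-4$. For large $N$, therefore,
$$z_0-5\le h\le z_0 . \tag{15}$$

**Step 5: The regret.** Suppose that $\operatorname{Regret}_{t_k}\le(b+h-15)\sqrt{t_k}$ for every $k$ and every outcome. On $E$, inequality (13) with $v=1-\alpha_1$ gives
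$$Y_\tau\le-15\sqrt\tau\le-15\sqrt{t_1}.$$
On $E^c$, the assumption on $\operatorname{Regret}_T(0)$ gives $Y_\tau\le\epsilon\sqrt{t_n}$. If instead $\epsilon=1$ and nothing is assumed, then (13) with $v=0$ gives $Y_\tau\le z_0\sqrt{t_n}$. In both cases,
$$Y_\tau\le2\epsilon e^{z_0}\sqrt{t_1}=14\kappa\sqrt{t_1}\qquad\text{on }E^c .$$

Each $\ell_t$ has conditional mean zero, so $Y_t$ is a martingale, and $\tau$ is a bounded stopping time. By optional stopping and (14),
$$0=\mathbf E[Y_\tau]\le\sqrt{t_1}\,\big(-15\Pr[E]+14\kappa\Pr[E^c]\big)\le-\sqrt{t_1}\,\Pr[E]<0,$$
which is a contradiction.

Hence $\operatorname{Regret}_T>(b+h-15)\sqrt T$ for some outcome and some $T=t_k\ge T_0$. By (12) and (15),
$$b+h-15\ge(a-2)+(z-10)-15=a+z-27. \qquad ∎$$
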